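# A Short Proof of the Variance Bounds for Nearest Neighbour Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbour proposals make it possible to estimate the score of a diffusion process from a small batch of training examples. Niedoba et al. (2024) support this method with two variance bounds, each proved by a long rearrangement of sums. We derive both bounds from a one-line inequality for a single importance ratio, with the same constants and no added hypotheses. The argument also gives both bounds as matrix inequalities. Like the original proofs, it concerns the standard asymptotic variance formula for self-normalized importance sampling. We show separately that, for the exact covariance, the bounds can fail at any prescribed batch size, but hold on each fixed instance once the batch is large enough.

## 1. Introduction

Training a diffusion or consistency model requires an estimate of the score function. For a finite training set, this amounts to estimating the posterior mean of a clean example given a noisy observation. Xu et al. (2023) do so by self-normalized importance sampling (SNIS) with a uniform proposal. Niedoba et al. (2024) use a proposal built from the $k$ nearest neighbours of the observation.

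The analysis of Niedoba et al. has two theorems. Their Theorem 4.1 compares the nearest neighbour estimator with direct posterior sampling. Their Theorem 4.2, the harder of the two, compares it with a combination of posterior sampling and uniform SNIS. The proofs split the variance into neighbour and non-neighbour sums, insert cancelling sums, and regroup. Together they take about forty displayed steps.

We prove both theorems by bounding each importance ratio before summing. The complete argument is inequality (5) and the three sentences that follow Theorem 4.1. It uses no lemma, no splitting of sums and no cancellation.

The original proofs take the covariance of an SNIS estimator to be given by the usual asymptotic formula, and we prove the theorems in that same sense. Section 4.2 determines what remains true for the exact covariance. Our short proof does not depend on that section or on the appendices.

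## 2. Background

### 2.1 Scores and Posterior Means

Fix data $x_1,\dots,x_N\in\mathbb R^d$, an observation $z\in\mathbb R^d$ and a noise level $t>0$. The likelihoods, their sum, the posterior and the posterior mean are

$$
\ell_i=\mathcal N(z;x_i,t^2I),\qquad Z_p=\sum_{i=1}^N\ell_i,\qquad p_i=\frac{\ell_i}{Z_p},\qquad \mu=\sum_{i=1}^Np_ix_i .
$$

The score at $z$ is $(\mu-z)/t^2$, so it suffices to study estimators of $\mu$. We index the data by increasing distance from $z$, breaking ties arbitrarily. Thus $p_1\ge\dots\ge p_N>0$.

### 2.2 SNIS Estimators

Let $r$ be a proposal on $\{1,\dots,N\}$ with every $r_i>0$. Given independent draws $I_1,\dots,I_n\sim r$, the SNIS estimator is

$$
\hat\mu_r=\frac{\sum_{j=1}^n w_j\,x_{I_j}}{\sum_{j=1}^n w_j},\qquad w_j=\frac{p_{I_j}}{r_{I_j}}. \tag{1}
$$

The choice $r=p$ gives the plain Monte Carlo estimator $\hat\mu_{\mathrm{MC}}$. The uniform choice $u_i=1/N$ gives $\hat\mu_{\mathrm U}$.

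In their Equation (12) and throughout their proofs, Niedoba et al. evaluate $\operatorname{Tr}(\operatorname{Cov}(\hat\mu_r))$ as

$$
V_n(r)=\frac1n\sum_{i=1}^N\frac{p_i^2}{r_i}\,\lVert x_i-\mu\rVert^2 . \tag{2}
$$

This is the delta-method variance (Owen, 2013, Chapter 9). It is exact when $r=p$, and in general it is the leading term as $n\to\infty$. Appendix A gives a derivation.

## 3. Nearest Neighbour Importance Ratios

Fix $1\le k\le N$. The proposal of Niedoba et al. keeps the $k$ largest likelihoods and raises all others to $\ell_k$. Equivalently,

$$
q_i=\frac{\max(\ell_i,\ell_k)}{Z_q},\qquad Z_q=\sum_{i\le k}\ell_i+(N-k)\ell_k . \tag{3}
$$

Their estimator $\hat\mu_{\mathrm{KNN}}$ is $\hat\mu_q$. The constants in their theorems are the posterior mass of the neighbours and the ratio of the normalizers:

$$
m=\sum_{i\le k}p_i=1-\frac{\sum_{i>k}\ell_i}{Z_p},\qquad \rho=\frac{Z_q}{Z_p}=m+(N-k)p_k . \tag{4}
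$$

By (3) and (4), every index $i$ satisfies

$$
\boxed{\;\frac{p_i}{q_i}=\bigl(m+(N-k)p_k\bigr)\min\Bigl(1,\frac{p_i}{p_k}\Bigr)\;\le\; m+(N-k)\min(p_k,p_i).\;} \tag{5}
$$

The inequality only drops a factor of at most one from the term $m$.

## 4. Estimator Variance

### 4.1 Analysis

**Theorem 4.1** (Niedoba et al., 2024, Theorems 4.1 and 4.2). *For every dataset, every $z$, every $t>0$, every $1\le k\le N$ and every $n\ge1$,*

$$
V_n(q)\le\rho\,V_n(p), \tag{6}
$$

$$
V_n(q)\le m\,V_n(p)+\frac{N-k}{N}\,V_n(u). \tag{7}
$$

*Proof.* By (2), the nonnegative numbers $c_i=p_i\lVert x_i-\mu\rVert^2/n$ satisfy $\sum_i c_i=V_n(p)$ and $\sum_i p_ic_i=V_n(u)/N$. Multiplying (5) by $c_i$ and summing gives

$$
V_n(q)\le m\,V_n(p)+(N-k)\sum_{i=1}^N\min(p_k,p_i)\,c_i . \tag{8}
$$

Bounding the minimum by $p_k$ gives (6), and bounding it by $p_i$ gives (7). ∎

The two original theorems thus correspond to the two arguments of one minimum, and (8) refines both. Replacing $c_i$ by the matrix $p_i(x_i-\mu)(x_i-\mu)^\top/n$ proves the same bounds for the full delta-method covariance matrices, in the positive semidefinite order. The proof uses nothing about the likelihoods except that they are positive and sorted.

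**Normalization.** The original statements write $p_t(z)$ for our $Z_p$. This is the meaning of the symbol in their Section 3.2, in their discussion of the theorems and in their proof of Theorem 4.2, although their Equation (1) defines it as $Z_p/N$. With the latter value, the first bound would be weaker than (6) by a factor of $N$. The second would be false: for a uniform posterior and $k<N$, it would bound $V_n(p)$ by $\bigl(1-(N-k)(1-1/N)\bigr)V_n(p)$.

### 4.2 Exact Covariance

The original theorems are phrased for a fixed $n\ge1$. A reader might therefore apply them to the exact quantity

$$
C_n(r)=\mathbb E\,\lVert\hat\mu_r-\mathbb E\hat\mu_r\rVert^2
$$

in place of (2). Under that reading both statements are false.

**Theorem 4.2.** *For every $n\ge1$ and $1\le k<N$, there is a dataset of $N$ distinct points in $\mathbb R$ such that, at $z=0$ and $t=1$, both (6) and (7) fail with $C_n$ in place of $V_n$.*

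*Proof.* See Appendix B.1.

The failure comes from batches that contain no neighbour. Self-normalization gives such a batch total weight one, however small its likelihoods are. On a fixed instance these batches become exponentially rare as $n$ grows, and the bounds are recovered with no error term.

**Theorem 4.3.** *For every dataset, every $z$, every $t>0$ and every $1\le k\le N$, there is an $n_0$ such that (6) and (7) hold with $C_n$ in place of $V_n$ for all $n\ge n_0$.*

*Proof.* See Appendix B.2.

By Theorem 4.2, when $k<N$ the threshold $n_0$ cannot depend on $N$ and $k$ alone.

## 5. Related Work

**Nearest neighbour score estimation.** The proposal (3) and the bounds (6) and (7) are due to Niedoba et al. (2024), who build on Xu et al. (2023). Their Appendix C contains the only earlier proof of (7) that we know. It also compares $\ell_i$ with $\ell_k$, after regrouping the sums. Our contribution is to make that comparison first, in the form (5), so that no regrouping is needed.

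**Importance sampling variance.** Controlling variance through a pointwise bound on the weights is a classical idea, and it underlies defensive mixtures (Hesterberg, 1995; Owen and Zhou, 2000). Since $q\ge p/\rho$, bound (6) is an instance of that principle. It is also well known that (2) is only asymptotic. Agapiou et al. (2017) and Deligiannidis et al. (2024) give finite-sample error bounds for general SNIS estimators.

**Other top-$k$ estimators.** Mussmann et al. (2017) analyze estimators that combine the $k$ largest terms of a softmax with a uniform sample of the rest. Scarvelis et al. (2023) and Yao and Paulin (2026) use estimators of this kind for scores. Shang et al. (2026) bound the error from truncating the posterior to its $k$ largest terms. These estimators differ from $\hat\mu_{\mathrm{KNN}}$.

## 6. Conclusions

Both variance bounds for the nearest neighbour score estimator follow by summing one inequality for its importance ratios. They hold at every batch size for the delta-method variance, and at all sufficiently large batch sizes for the exact covariance. We have not determined how large the batch must be on natural datasets.

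## References

- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.
- Hesterberg, T. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2), 1995.
- Mussmann, S., Levy, D., and Ermon, S. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. arXiv:1707.03372, 2017.
- Niedoba, M., Green, D., Naderiparizi, S., Lioutas, V., Lavington, J. W., Liang, X., Liu, Y., Zhang, K., Dabiri, S., Ścibior, A., Zwartsenberg, B., and Wood, F. Nearest neighbour score estimators for diffusion generative models. *ICML*, PMLR 235:38117–38144, 2024. arXiv:2402.08018.
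- Owen, A. B. *Monte Carlo Theory, Methods and Examples*. 2013.
- Owen, A. B. and Zhou, Y. Safe and effective importance sampling. *Journal of the American Statistical Association*, 95(449), 2000.
- Scarvelis, C., Sáez de Ocáriz Borde, H., and Solomon, J. Closed-form diffusion models. arXiv:2310.12395, 2023.
- Shang, X., Sun, P., Lin, J., and Shen, Z. Fast and scalable analytical diffusion. arXiv:2602.16498, 2026.
- Xu, Y., Tong, S., and Jaakkola, T. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.
- Yao, Z. and Paulin, D. Training-free generative sampling via moment-matched score smoothing. arXiv:2605.14276, 2026.

# Appendices

## A. Derivation of the Variance Formula

We verify the standard fact that, for a fixed instance and a fixed positive proposal $r$,

$$
\lim_{n\to\infty}n\,C_n(r)=V_1(r). \tag{9}
$$

Put $W=\frac1n\sum_jw_j$ and $A=\frac1n\sum_jw_j(x_{I_j}-\mu)$. Then

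$$
\hat\mu_r-\mu=\frac AW=A+B,\qquad B=\frac{(1-W)A}{W}.
$$

Both $A$ and $1-W$ are averages of $n$ independent, identically distributed, bounded, centred variables. Hence $\mathbb E\lVert A\rVert^2=V_1(r)/n$, and both have fourth moment $O(n^{-2})$. Since $W\ge\min_i p_i/r_i>0$, the Cauchy–Schwarz inequality gives $\mathbb E\lVert B\rVert^2=O(n^{-2})$.

Now $\hat\mu_r-\mathbb E\hat\mu_r=A+(B-\mathbb EB)$. The triangle inequality in $L^2$ yields $\sqrt{C_n(r)}=\sqrt{V_1(r)/n}+O(1/n)$, which proves (9).

## B. Proofs

### B.1 Proof of Theorem 4.2

Place $k$ points at $0$ and $N-k$ points at $R>0$. Then $q=u$. Let $\theta=(1-k/N)^n\in(0,1)$ be the probability that all $n$ uniform draws land at $R$.

On that event, $\hat\mu_u/R=1$. On every other batch, $\hat\mu_u/R\to0$ as $R\to\infty$, because a draw at $R$ has $e^{-R^2/2}$ times the weight of a draw at $0$. There are finitely many index batches, and their probabilities do not depend on $R$. Also $m\to1$. Therefore

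$$
\frac{C_n(q)}{R^2}=\frac{C_n(u)}{R^2}\to\theta(1-\theta)>0,\qquad \frac{C_n(p)}{R^2}=\frac{m(1-m)}{n}\to0 .
$$

Divide the $C_n$ versions of (6) and (7) by $R^2$. Both left sides tend to $\theta(1-\theta)$. Since $m\le1$ and $\rho\le N$, the right sides tend to $0$ and $(1-k/N)\,\theta(1-\theta)$ respectively. Both inequalities therefore fail for large $R$.

All quantities involved are continuous in the data, so the failure survives a small perturbation that makes the points distinct. ∎

### B.2 Proof of Theorem 4.3

If $k=N$, then $q=p$ and $m=\rho=1$, so both bounds are equalities for every $n$. Assume $k<N$. Since $V_n=V_1/n$, equation (9) shows that any bound that is strict for $V_n$ holds for $C_n$ when $n$ is large.

**Case 1: $p_N<p_k$.** The point $x_N$ is farthest from $z$, and $x_k$ is strictly closer. Thus

$$
\lVert\mu-z\rVert\le\sum_ip_i\lVert x_i-z\rVert<\lVert x_N-z\rVert ,
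$$

so $x_N\ne\mu$ and $c_N>0$. Inequality (5) is strict at $i=N$. Hence (8), (6) and (7) are all strict.

**Case 2: $p_N=p_k$.** Now $q=p$ and $\rho=1$, so (6) is an equality for $C_n$. If some $i$ has $p_i>p_k$ and $x_i\neq\mu$, the step from (8) to (7) is strict, and we are done.

Otherwise, every point with index outside $T=\{i:p_i=p_k\}$ equals $\mu$. Since $C_n(q)=C_n(p)=V_n(p)=V_n(q)$, it suffices by (7) to show that $C_n(u)\ge V_n(u)$.

Put $a=p_1$ and $b=p_k$. The points outside $T$, if any, coincide, so each has posterior probability $a$. The definition of $\mu$ gives $\sum_{i\in T}(x_i-\mu)=0$. Let $\sigma^2=|T|^{-1}\sum_{i\in T}\lVert x_i-\mu\rVert^2$, and let $S$ be the fraction of the $n$ uniform draws that land in $T$.

Condition on which draws land in $T$. Those draws are then independent and uniform on $T$. So $\hat\mu_u-\mu$ has conditional mean zero and conditional second moment

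$$
\frac{b^2\sigma^2}{n}f(S),\qquad f(s)=\frac{s}{(a-(a-b)s)^2}.
$$

Since $a\ge b>0$, the power series of $f$ has nonnegative coefficients and converges on $[0,1]$. Hence $f$ is convex there. Moreover $\mathbb ES=|T|/N$, and $a-(a-b)\,\mathbb ES=\frac1N\sum_ip_i=1/N$. Jensen's inequality now gives

$$
C_n(u)=\frac{b^2\sigma^2}{n}\,\mathbb Ef(S)\ \ge\ \frac{b^2\sigma^2}{n}\,f(\mathbb ES)=\frac{N|T|\,b^2\sigma^2}{n}=V_n(u). \qquad∎
$$
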